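\documentclass[letterpaper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\hth}{\hat\theta}
\newcommand{\tth}{\tilde\theta}

\title{Universal Batch Learning Under Arbitrary Stationary Misspecification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study universal batch learning with log-loss when the learner competes with a hypothesis class $\Theta$ and the only assumption on the data is stationarity. For every memoryless class with a finite Shtarkov integral, we characterize the min-max regret, up to a factor of two in the sample size, by the operator norm of an explicit kernel. The trace of the same kernel is the Shtarkov integral, which gives the online regret. For every regular memoryless or Markov class with $d$ parameters, we prove that the min-max regret with $N-1$ training samples is
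\[
\frac{\pi^2 d}{8N}\,(1+o(1)).
\]
Thus the logarithmic factor of online-to-batch conversion can be removed without any mixing assumption, but misspecification multiplies the well-specified value $d/(2N)$ by the universal constant $\pi^2/4$. For the Gaussian location class the regret is exactly $dN\log\sec\frac{\pi}{2N}$ for every $N\ge2$. The extra factor disappears when the memory of the source is short compared with $N$. The results also give the optimal redundancy of finite-window prediction of individual sequences.
\end{abstract}

\section{Introduction}

A batch learner observes training samples $y^{N-1}$, assigns a distribution to the next outcome $y_N$, and pays the log-loss. Its regret is its expected loss minus that of the best hypothesis in a class $\Theta$. The min-max regret depends both on $\Theta$ and on the set $\Phi$ of sources that may generate the data. When $\Phi=\Theta$ it is the conditional capacity $C_{c,N}(\Theta)$ \cite{FF18}, whose classical value for a smooth class with $d$ parameters is $d/(2N)$ to first order, see \cite{Hartigan,BS}. The misspecified setting, in which $\Phi$ is larger than $\Theta$, goes back to \cite{TB} and was developed for online learning in \cite{PF,FP}. Vituri and Feder \cite{VF24,VF26} brought it to batch learning. They expressed the regret as a penalized conditional capacity and argued that the difficulty of learning is governed by $\Theta$ rather than by $\Phi$.

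The bound in \cite{VF24} leaves two questions open. It assumes $C_{c,N}(\Phi)\to0$, so it does not apply when the source itself cannot be learned. It also has an additive $o(1)$ term, so it does not determine the regret at the scale $1/N$. In online learning the unrestricted case is well understood. Over all sources the regret is the logarithm $\Gamma_N$ of the Shtarkov integral \cite{Shtarkov}, and for smooth classes it has the same leading term $\frac d2\log N$ as the capacity \cite{Rissanen}. We look for the batch counterpart of these two facts. Batch learning needs some link between the training and test outcomes, and the only link we impose is stationarity. The source may be non-ergodic, singular, or have arbitrarily long memory.

The known general approach to such sources averages an online learner over its starting times. This was done for i.i.d.\ data in \cite{YB}, for stationary data in \cite{HJW23,HJW24}, and for individual sequences in \cite{SV}. For a memoryless class it gives regret at most $\Gamma_N/N$, which leaves the parametric case between $d/(2N)$ and $d\log N/(2N)$. The logarithm is known to be necessary in several problems with memory, even without misspecification, such as unrestricted Markov chains on three or more states \cite{HJW23} and hidden Markov models \cite{HJW24}. For i.i.d.\ sources it was removed for several misspecified classes in \cite{MG}. A different route to batch learning without a source model is the leave-one-out regret of Fogel and Feder \cite{FF25}, which is $d/N$ to first order for the multinomial class.

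Our first main result applies to every memoryless class with a finite Shtarkov integral. On pairs of blocks of length $L$ consider the kernel
\[
K_L(B,B')=\sup_{\theta\in\Theta}\sqrt{p_\theta(B)\,p_\theta(B')}.
\]
Shtarkov's theorem says that the online regret is the logarithm of the integral of this kernel along its diagonal. We show that the batch regret $R^*_N$ over all stationary sources is governed by its operator norm:
\[
R^*_{2L}\le \frac1L\log\|K_L\|\le R^*_{L+1}.
\]
In particular, the regret tends to zero if and only if $\Gamma_N=o(N)$, and it can exceed the conditional capacity by a power of $N$.

Our second main result is the sharp asymptotics for regular parametric classes:
\[
\lim_{N\to\infty}N R^*_N=\frac{\pi^2}{8}\,d .
\]
For these classes the principle of \cite{VF24} is therefore correct in order of magnitude even for arbitrary stationary sources. In contrast with online learning, it fails in the leading constant. To our knowledge, neither the constant nor the order $1/N$ was known before, even for a Bernoulli class. The constant comes from an extremal problem of Hal\'asz on polynomials with a zero on the unit circle, solved by Lachance, Saff and Varga \cite{LSV}; see \cite{Totik} for its history.

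Section \ref{sec:problem} states the problem. Section \ref{sec:general} derives the spectral characterization and its consequences. Section \ref{sec:param} solves the Gaussian location class exactly and then treats regular classes. Section \ref{sec:ext} extends the analysis to mixing sources, individual sequences and supervised learning, and Section \ref{sec:concl} concludes with open problems.

\section{Problem Statement}\label{sec:problem}

\subsection{Learning from an arbitrary stationary source}

The outcomes lie in a standard Borel space $\cY$ with a reference probability measure $\mu$, which is uniform when $\cY$ is finite. A hypothesis is a conditional density $p_\theta(y|x)$, where $x\in\cY^m$ consists of the preceding $m$ outcomes. The order $m$ is fixed, and the class is \emph{memoryless} when $m=0$. We assume that the densities are uniformly bounded, and continuous in $\theta$ on a separable metric space $\Theta$. A memoryless class with an integrable envelope $\sup_\theta p_\theta$ becomes bounded when $\mu$ is taken to be the normalized envelope.

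A learner is a conditional density $Q(y_N|y^{N-1})$. The set of all stationary processes on $\cY$ is denoted by $\cS$. This set cannot itself be learned. For example, the two binary sources $Y_t=Y_{t-N+1}\oplus c$, $c\in\{0,1\}$, started from uniform bits, produce training samples with the same law, so $C_{c,N}(\cS)\ge\log 2$ for all $N\ge2$.

\subsection{Basic definitions}

Logarithms are natural. For $N>m$ and a source $P$, the regret is
\begin{equation}
R_N(P,P_\theta,Q)=E_P\log p_\theta(Y_N|Y_{N-m}^{N-1})+E_P\log\frac1{Q(Y_N|Y^{N-1})}.
\end{equation}
We only consider pairs $(P,\theta)$ for which the first expectation is finite. The second is $+\infty$ if the positive part of its integrand is not integrable. As in \cite{VF24}, the min-max regret is
\begin{equation}
R^*_N(\Theta,\Phi)=\inf_Q\,\sup_{P\in\Phi}\,\sup_{\theta\in\Theta}R_N(P,P_\theta,Q),
\end{equation}
and we write $R_N^*=R_N^*(\Theta,\cS)$. For $\Phi\subseteq\cS$ the regret is non-increasing in $N$, since the learner may discard its oldest sample.

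For a memoryless class, the online regret \cite{Shtarkov} is
\begin{equation}
\Gamma_N=\log\int\sup_{\theta\in\Theta}p_\theta(y^N)\,d\mu^N(y^N).
\end{equation}

For $L>m$ we divide the data into blocks $B_j=Y_{(j-1)L+1}^{jL}$. The product of the $L$ conditional densities that $\theta$ assigns within $B_j$ is $p_\theta(B_j|B_{j-1})$, or $p_\theta(B_j)$ if $m=0$. For $n\ge2$, an \emph{$(n,L)$ block learner} is a conditional density $Q(B_n|B^{n-1})$. It is \emph{bounded} if $\log Q$ is bounded. Integrals over blocks are with respect to $\mu^L$. The letters $c,C$ denote positive constants that do not depend on $L$ or $N$.

\section{Stationary Batch Learning Analysis}\label{sec:general}

\subsection{Min-Max Regret Derivation}

The following lemma lets us pass between symbols and blocks in both directions. Its first part is the averaging argument of \cite{YB,HJW23}, applied to a learner that is already conditioned on earlier blocks.

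\begin{lem}\label{lem:block}
(a) For every bounded $(n,L)$ block learner $Q$ there is a learner $\bar Q$ such that, for all $P\in\cS$ and $\theta\in\Theta$,
\begin{equation}
R_{nL}(P,P_\theta,\bar Q)\le\frac1L\,E_P\log\frac{p_\theta(B_n|B_{n-1})}{Q(B_n|B^{n-1})}.
\end{equation}
(b) If $R>R^*_{(n-1)L+1}$, there is an $(n,L)$ block learner $Q$ such that
\begin{equation}\label{eq:cycle}
\prod_{j=1}^Jp_\theta(B_j|B_{j-1})\le e^{JLR}\prod_{j=1}^JQ(B_j|B_{j-n+1}^{j-1})
\end{equation}
for every $\theta\in\Theta$, every $J$ and all blocks $B_1,\dots,B_J$, with indices taken modulo $J$.
\end{lem}

\begin{proof}
(a) Factor $Q$ into one-symbol conditional densities $Q_1,\dots,Q_L$, where $Q_i$ uses the preceding $(n-1)L+i-1$ symbols. Apply each $Q_i$ to the most recent training samples and let $\bar Q$ be the average of the $L$ predictions. By Jensen's inequality and stationarity, the expected loss of $\bar Q$ is at most $L^{-1}E_P\log(1/Q(B_n|B^{n-1}))$. The expected loss of $\theta$ equals $L^{-1}E_P\log(1/p_\theta(B_n|B_{n-1}))$.

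(b) Take a learner with $(n-1)L$ training samples and worst-case regret at most $R$. Let $Q$ be the product of its predictions for the $L$ symbols of $B_n$, each made from the preceding $(n-1)L$ symbols. Repeat $B_1\cdots B_J$ periodically and shift by a uniformly random number of symbols. This source is stationary. Unless the left side of (\ref{eq:cycle}) vanishes, its regret is $1/(JL)$ times the logarithm of the ratio of the two products.
\end{proof}

For a memoryless class define
\begin{equation}
K_L(B,B')=\sup_{\theta\in\Theta}\sqrt{p_\theta(B)p_\theta(B')},\qquad \Lambda_L=\log\|K_L\|,
\end{equation}
where $\|K_L\|$ is the norm of the integral operator with this kernel on $L^2(\mu^L)$. On a finite alphabet it is the largest eigenvalue of a non-negative symmetric matrix. Our first main result is the following.

\begin{thm}\label{thm:spectral}
For every memoryless class and every $L\ge1$,
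\begin{equation}
R^*_{2L}\le\frac{\Lambda_L}{L}\le R^*_{L+1}.
\end{equation}
In particular, $R_2^*=\Lambda_1$.
\end{thm}

\begin{proof}
Let $R>R^*_{L+1}$. Lemma \ref{lem:block}(b) with $n=J=2$ gives a block learner with
\[
K_L(B,B')\le e^{LR}\sqrt{Q(B'|B)\,Q(B|B')}.
\]
For $f,g\in L^2(\mu^L)$, the Cauchy--Schwarz inequality yields
\[
|\langle f,K_Lg\rangle|\le e^{LR}\Big(\iint f(B)^2Q(B'|B)\Big)^{1/2}\Big(\iint g(B')^2Q(B|B')\Big)^{1/2}=e^{LR}\|f\|_2\|g\|_2 .
\]
Hence $\Lambda_L\le LR$, which proves the second inequality.

For the first, fix $\epsilon>0$, let $K$ be the kernel $K_L(B,B')+\epsilon$, and put $\lambda=\|K_L\|+2\epsilon>\|K\|$. Since $\|K^j1\|_\infty\le(\sup K)\|K\|^{j-1}$ for $j\ge1$, the series $f=\sum_{j\ge0}\lambda^{-j}K^j1$ converges uniformly. The function $f$ is bounded, $f\ge1$, and $Kf=\lambda(f-1)\le\lambda f$. Define the bounded block learner
\begin{equation}\label{eq:doob}
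Q(B_2|B_1)=\frac{K(B_1,B_2)f(B_2)}{(Kf)(B_1)}.
\end{equation}
For every $\theta$ with $p_\theta(B_1)p_\theta(B_2)>0$,
\[
\log\frac{p_\theta(B_2)}{Q(B_2|B_1)}\le\log\lambda+\frac12\log\frac{p_\theta(B_2)}{p_\theta(B_1)}+\log\frac{f(B_1)}{f(B_2)}.
\]
The last two terms have mean zero under a stationary source. Lemma \ref{lem:block}(a) gives $R^*_{2L}\le L^{-1}\log\lambda$, and we let $\epsilon\to0$.
\end{proof}

The learner (\ref{eq:doob}) normalizes a maximized likelihood by an approximate eigenfunction, as in the construction of the maximal entropy chain on a graph \cite{Parry}. It plays the role that the normalized maximum likelihood plays online.

\subsection{Bounding the Min-Max Regret}

Theorem \ref{thm:spectral} reduces regret bounds to estimates on a kernel. We first compare the batch and online regrets.

\begin{cor}\label{cor:shtarkov}
For every memoryless class, $\Gamma_{2L}-\Gamma_L\le\Lambda_L\le\Gamma_L$. Consequently
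\begin{equation}
\lim_{N\to\infty}R_N^*=\lim_{N\to\infty}\frac{\Gamma_N}{N},
\end{equation}
and if $\Gamma_N\asymp N^a$ for some $0<a\le1$, then $R_N^*\asymp N^{a-1}$.
\end{cor}

\begin{proof}
Let $\chi(B)=\sup_\theta\sqrt{p_\theta(B)}$. Then $\|\chi\|_2^2=e^{\Gamma_L}$ and $K_L(B,B')\le\chi(B)\chi(B')$. This gives $\Lambda_L\le\Gamma_L$ and
\[
e^{\Gamma_{2L}}=\iint K_L^2\le\langle\chi,K_L\chi\rangle\le e^{\Lambda_L+\Gamma_L}.
\]
Apply the latter with $L=N,2N,\dots,2^{k-1}N$ and sum the logarithms. By Theorem \ref{thm:spectral} and monotonicity of the regret,
\[
\frac{\Gamma_{2^kN}-\Gamma_N}{(2^k-1)N}\le R_N^*\le\frac{\Gamma_{\lfloor N/2\rfloor}}{\lfloor N/2\rfloor}.
\]
The sequence $\Gamma_N$ is subadditive, so $\Gamma_N/N$ converges. Letting $k\to\infty$ identifies the limit of $R_N^*$. Taking $k$ to be a large constant proves the last assertion.
\end{proof}

For rich classes the regret can be much larger than the conditional capacity. Let $0<\alpha<1/2$ and let $\Theta$ consist of the densities $p:[0,1]\to[\frac12,\frac32]$ with $|p(y)-p(y')|\le|y-y'|^\alpha$. Testing $K_L$ on the constant function and using Jensen's inequality gives
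\[
\Lambda_L\ge\frac12E\sup_{p\in\Theta}\sum_{t=1}^{2L}\log p(Y_t)
\]
for independent uniform $Y_t$. Split $[0,1]$ into $2L$ equal cells and take $p(y)=1\pm cL^{-\alpha}\sin(4\pi Ly)$, with the better sign in each cell. A constant fraction of the cells contain exactly one sample on average, and $\log(1+u)\ge u-u^2$ for $|u|\le\frac12$. Thus $\Lambda_L\ge cL^{1-\alpha}$ for large $L$, and $R_N^*\ge cN^{-\alpha}$. The conditional capacity is only $O(N^{-2\alpha/(2\alpha+1)})$ \cite{YB}.

For small classes the regret can be much smaller than $\Gamma_N/N$. Suppose that $\Theta$ has $M$ elements, whose pairwise Bhattacharyya coefficients are at most $\beta<1$. Replacing the supremum in $K_L$ by a sum bounds $\|K_L\|$ by the norm of the Gram matrix of the functions $\sqrt{p_\theta(B)}$. Hence $\|K_L\|\le1+(M-1)\beta^L$, and the regret is exponentially small over all stationary sources. The next example covers the whole multinomial simplex, including its boundary.

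\begin{cor}\label{cor:simplex}
If $\Theta$ is the class of all distributions on $k\ge2$ symbols, then $R_N^*\le Ck/N$ for all $N\ge2$, where $C$ is an absolute constant.
\end{cor}

\begin{proof}
Let $(n_a)$ and $(n'_a)$ be the symbol counts of $B$ and $B'$. Since the KL divergence dominates the squared Hellinger distance,
\[
p_\theta(B)\le\chi(B)^2\exp\Big(-\sum_a(\sqrt{n_a}-\sqrt{L\theta_a})^2\Big).
\]
Therefore $K_L(B,B')\le\chi(B)\chi(B')\exp\big(-\frac14\sum_a(\sqrt{n_a}-\sqrt{n'_a})^2\big)$. Put $q(j)=j^je^{-j}/j!\asymp(j+1)^{-1/2}$. The integral of $\chi^2$ over the blocks with counts $(n'_a)$ is $\prod_aq(n'_a)/q(L)$. Schur's test with the function $\chi$ gives
\[
\|K_L\|\le\max_{(n_a)}\ \sum_{n'_1+\dots+n'_k=L}\frac1{q(L)}\prod_aq(n'_a)\,e^{-(\sqrt{n_a}-\sqrt{n'_a})^2/4}.
\]
In each term some count $n'_a$ is at least $L/k$. That count is determined by the others, and $q(n'_a)/q(L)\le C\sqrt k$. For each other count, $\sum_jq(j)e^{-(u-\sqrt j)^2/4}\le C$ uniformly in $u$, as is seen by grouping the terms according to $\lfloor\sqrt j\rfloor$. Hence $\|K_L\|\le k^{3/2}C^k$, and Theorem \ref{thm:spectral} applies.
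\end{proof}

\section{The Sharp Regret of Parametric Classes}\label{sec:param}

Theorem \ref{thm:spectral} loses a factor of two in the sample size because it uses two blocks. With $n$ blocks, the two sample sizes in Lemma \ref{lem:block} differ by a factor of at most $n/(n-1)$. We will solve the block problem for each fixed $n$ as $L\to\infty$. Its value turns out to be $d\gamma_n$, where
\begin{equation}\label{eq:gamma}
\gamma_n=n\log\sec\frac{\pi}{2n}=\frac{\pi^2}{8n}+O(n^{-3}).
\end{equation}

\subsection{The Gaussian Location Class}

We need the following result of Lachance, Saff and Varga \cite{LSV}. For completeness we give a short proof, based on the lattice factorization of lossless filters \cite{VH}. Here $\|A\|_\infty$ is the maximum modulus on the unit circle.

\begin{lem}\label{lem:poly}
Let $n\ge2$. Among real polynomials $A$ of degree at most $n-1$ with $A(0)=1$ and $A(1)=0$, the minimum of $\|A\|_\infty$ is $e^{\gamma_n}$.
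\end{lem}

\begin{proof}
Let $T_\alpha$ be the rotation of $\RR^2$ by $\alpha$, let $D(z)=\mathrm{diag}(1,z)$, and consider
\begin{equation}\label{eq:lattice}
X(z)=T_{\alpha_n}D(z)T_{\alpha_{n-1}}\cdots D(z)T_{\alpha_1}e_1 .
\end{equation}
This vector polynomial has degree at most $n-1$ and has norm one on the unit circle. Its first coordinate equals $\prod_i\cos\alpha_i$ at $z=0$ and $\cos\sum_i\alpha_i$ at $z=1$. Taking all $\alpha_i=\pi/(2n)$ and rescaling gives an admissible $A$ with $\|A\|_\infty\le e^{\gamma_n}$.

Conversely, let $A$ be admissible. By the Fej\'er--Riesz theorem, $A/\|A\|_\infty$ is the first coordinate of a real vector polynomial of degree at most $n-1$ with norm one on the circle. Every such polynomial has the form (\ref{eq:lattice}). Indeed, if $X=\sum_{k=0}^rx_kz^k$ with $r\ge1$, the coefficient of $z^r$ in $|X|^2=1$ gives $x_0\perp x_r$. Choose $\alpha$ with $T_{-\alpha}x_0\in\RR e_1$ and $T_{-\alpha}x_r\in\RR e_2$. Then $D(z)^{-1}T_{-\alpha}X(z)$ is a polynomial of the same kind and of degree at most $r-1$, and we continue by induction.

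Reduce the angles modulo $\pi$ to $[-\pi/2,\pi/2]$, which changes at most the sign of $X$. Since $A(1)=0$, we have $\sum_i|\alpha_i|\ge\pi/2$. Concavity of $\log\cos$ now gives $1/\|A\|_\infty=\prod_i\cos\alpha_i\le e^{-\gamma_n}$.
\end{proof}

Write the extremal polynomial as $\sum_{k=0}^{n-1}a_kz^k$, so that $a_0=1$ and $\sum_ka_k=0$. By the spectral representation of second moments, every square-integrable stationary sequence $(Z_j)$ in $\RR^d$ satisfies
\begin{equation}\label{eq:filter}
E\Big|\sum_{k=0}^{n-1}a_kZ_{n-k}\Big|^2\le e^{2\gamma_n}E|Z_n|^2 .
\end{equation}

The next lemma constructs the least favorable sources. For $J>n$ and $(Z_1,\dots,Z_J)$ with density $f$ on $(\RR^d)^J$, put $\bar Z=J^{-1}\sum_jZ_j$ and
\begin{equation}\label{eq:V}
V(f)=h(Z_n|Z^{n-1})-\frac d2\log2\pi-\frac12E|Z_n|^2+\frac12E|\bar Z|^2,
\end{equation}
where $h$ is differential entropy.

\begin{lem}\label{lem:least}
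For every $n\ge2$ and $\epsilon>0$ there are $J>n$ and a compactly supported Lipschitz density $f$, invariant under cyclic shifts of its $J$ arguments, such that $V(f)\ge d\gamma_n-\epsilon$.
\end{lem}

\begin{proof}
Take $J>\pi n$ and $\omega=e^{2\pi i/J}$. Let $\mathcal A$ be the set of real polynomials of degree at most $n-1$ with $A(0)=1$, and let $\mathcal A_0$ be its subset with $A(1)=0$. By Lemma \ref{lem:poly} and Bernstein's inequality $\|A'\|_\infty\le n\|A\|_\infty$, every $A\in\mathcal A_0$ satisfies
\[
\max_{1\le k<J}|A(\omega^k)|\ge(1-\pi n/J)e^{\gamma_n}.
\]
The minimax theorem \cite{Sion} gives a probability vector $(\nu_1,\dots,\nu_{J-1})$ with
\[
\inf_{A\in\mathcal A_0}\sum_{k=1}^{J-1}\nu_k|A(\omega^k)|^2\ge(1-\pi n/J)^2e^{2\gamma_n}.
\]
As $A$ is real, we may assume $\nu_k=\nu_{J-k}$. Mixing with the uniform vector makes all $\nu_k$ positive at an arbitrarily small loss. For $\nu_0>0$ put
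\[
\sigma^2=\min_{A\in\mathcal A}\sum_{k=0}^{J-1}\nu_k|A(\omega^k)|^2 .
\]
The quadratic form is positive definite, and as $\nu_0\to\infty$ its minimum tends to the minimum over $\mathcal A_0$. We can therefore choose $J$ and $\nu$ with $\frac d2\log\sigma^2>d\gamma_n-\epsilon$.

Let $Z$ be centered Gaussian, with $d$ independent coordinate sequences, each having covariance $\sum_k\nu_k\omega^{k(j-j')}$ between positions $j$ and $j'$. Its law is nonsingular and cyclically invariant. For each coordinate, the variance of $Z_n$ given $Z^{n-1}$ is $\sigma^2$. Also $E|Z_n|^2=d(1+\nu_0)$ and $E|\bar Z|^2=d\nu_0$. Hence $V=\frac d2\log\sigma^2$.

Finally, multiply this Gaussian density by $(1-|z|/u)_+$ and normalize. As $u\to\infty$, the resulting densities and their marginals converge pointwise to the Gaussian ones, and are eventually at most twice as large. Since $|t\log t|\le C\sqrt t$ on bounded intervals, all terms in (\ref{eq:V}) converge by dominated convergence.
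\end{proof}

We can now solve the Gaussian problem for every sample size. In this theorem alone, densities are with respect to Lebesgue measure. The proof of Lemma \ref{lem:block}(b) is unaffected.

\begin{thm}\label{thm:gauss}
For the class $\{\mathcal N(\theta,I_d):\theta\in\RR^d\}$ and every $N\ge2$,
\begin{equation}
R_N^*=dN\log\sec\frac{\pi}{2N}.
\end{equation}
An optimal learner is $\mathcal N\big(-\sum_{k=1}^{N-1}a_ky_{N-k},\,e^{2\gamma_N}I_d\big)$, where the $a_k$ are the extremal coefficients for $n=N$.
\end{thm}

\begin{proof}
The hypotheses have finite loss exactly when the source has finite second moments. Since $\sum_ka_k=0$, the regret of the stated learner is
\[
d\gamma_N+\frac{e^{-2\gamma_N}}2E\Big|\sum_{k=0}^{N-1}a_k(Y_{N-k}-\theta)\Big|^2-\frac12E|Y_N-\theta|^2,
\]
which is at most $d\gamma_N$ by (\ref{eq:filter}).

Conversely, let $R>R_N^*$ and let $Z\sim f$ be as in Lemma \ref{lem:least} with $n=N$. Apply (\ref{eq:cycle}) with $L=1$, $B_j=Z_j$ and $\theta=\bar Z$. Taking logarithms and expectations, and using cyclic invariance,
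\[
R\ge-\frac d2\log2\pi-\frac12\big(E|Z_N|^2-E|\bar Z|^2\big)+E\log\frac1{Q(Z_N|Z^{N-1})}\ge V(f)\ge d\gamma_N-\epsilon. \qedhere
\]
\end{proof}

Over all i.i.d.\ sources, the regret of this class equals its well-specified value $\frac d2\log\frac N{N-1}$ \cite{MG}. The ratio of the two regrets is $2$ at $N=2$ and tends to $\pi^2/4\approx2.467$. Although the hypotheses are memoryless, the learner of Theorem \ref{thm:gauss} depends on the order of the samples. For $N=3$ it has mean $\frac23y_2+\frac13y_1$ and variance $\frac{64}{27}$.

\subsection{Regular Classes}

Write $\ell_\theta=\log p_\theta(y|x)$, and let $E_\theta$ be expectation under the stationary process defined by $\theta$. We call a class \emph{regular of dimension $d$} if either $m=0$ or $\cY$ is finite, and the following conditions hold.
\begin{enumerate}
\item[(i)] $\Theta\subset\RR^d$ is compact, has non-empty interior, and lies in the interior of a compact convex set $U$. The hypotheses are defined for all $\theta\in U$, with $0<p_\theta(y|x)\le C$.
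\item[(ii)] $\ell_\theta$ is three times continuously differentiable on $U$. The norms of its first three derivatives are bounded by a function $F(x,y)\ge1$ with $\int F(x,y)^q\,d\mu(y)<\infty$ for all $x$ and $q$.
\item[(iii)] Distinct points of $U$ give distinct conditional distributions, and the Fisher information $I(\theta)=-E_\theta\nabla^2\ell_\theta$ is positive definite on $U$.
\end{enumerate}
These conditions concern the hypotheses only. They hold for the Bernoulli classes $\theta\in[a,b]$ with $0<a<b<1$ considered in \cite{VF24}. They also hold for multinomial and finite-order Markov classes with probabilities bounded away from zero, and for minimal exponential families on compact full-dimensional sets in the interior of the natural parameter space.

Under these conditions $I(\theta)$ is Lipschitz, and the score $\nabla\ell_\theta$ has conditional mean zero and covariance $I(\theta)$. We write $|u|_\theta^2=u^{\top}I(\theta)u$.

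\subsubsection{Upper Bound}

We apply the filter (\ref{eq:filter}) to the maximum likelihood estimates of successive blocks. Under an arbitrary source these estimates need not concentrate, and the likelihood need not be close to quadratic. We handle this by showing that the irregular blocks have a negligible Shtarkov integral, so that the learner can afford to give them extra probability. Takeuchi and Barron \cite{TB} treat atypical sequences in online coding in a similar spirit.

For a block $B=y^L$ put $\ell_B(\theta)=\sum_{t=m+1}^L\log p_\theta(y_t|y_{t-m}^{t-1})$, and let $\hth=\hth(B)$ be a measurable maximizer of $\ell_B$ over $U$. Set $r=L^{-2/5}$. Let $G$ be the set of blocks for which the ball of radius $r$ around $\hth$ lies in $U$ and
\begin{align}
\Big|\ell_B(\hth)-\ell_B(\theta)-\frac L2|\theta-\hth|_{\hth}^2\Big|&\le L^{-1/10} &&\text{if }|\theta-\hth|\le r,\label{eq:G1}\\
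\ell_B(\hth)-\ell_B(\theta)&\ge L^{1/10} &&\text{if }\theta\in U,\ |\theta-\hth|>r.\label{eq:G2}
\end{align}

\begin{lem}\label{lem:good}
For a regular class and every $q>0$, uniformly in the preceding block $B'$,
\[
\int_{G^c}\sup_{\theta\in\Theta}p_\theta(B|B')\,d\mu^L(B)=O(L^{-q}).
\]
\end{lem}

\begin{proof}
Call a quantity negligible if it is $O(L^{-q})$ for every $q$, uniformly in $\theta$ and $B'$. First fix $\theta\in\Theta$, draw $B$ from $p_\theta(\cdot|B')$, and put $\eta=L^{-9/20}$. If $|g(x,y)|\le CF(x,y)$, then the event
\[
\Big|\frac1L\sum_{t=m+1}^Lg(Y_{t-m}^{t-1},Y_t)-E_\theta g\Big|>\eta
\]
has negligible probability, uniformly in $g$. For $m=0$ this follows from Markov's inequality, as the moment of order $2k$ of the deviation is $O(L^{-k})$ for every $k$. For finite $\cY$ the transition probabilities are bounded away from zero. By the Poisson equation, the centered sum is then a martingale with bounded increments plus a bounded term, and Azuma's inequality applies.

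Apply this to $F$, to the entries of $\nabla\ell_\theta$ and $\nabla^2\ell_\theta$, and to $\ell_\theta-\ell_{\theta'}$ for $\theta'$ in a $1/L$-net of $U$. Outside an event of negligible probability, for all $\theta'\in U$,
\begin{align*}
|\nabla\ell_B(\theta)|&\le CL\eta,\\
\|\nabla^2\ell_B(\theta')+LI(\theta)\|&\le CL(\eta+|\theta'-\theta|),\\
\ell_B(\theta)-\ell_B(\theta')&\ge L\big(E_\theta(\ell_\theta-\ell_{\theta'})-C\eta\big).
\end{align*}
The divergence $E_\theta(\ell_\theta-\ell_{\theta'})$ is continuous and is positive for $\theta'\ne\theta$. Thus for a small fixed $\delta>0$ and all large $L$, the ball of radius $\delta$ around $\theta$ lies in the interior of $U$, we have $\nabla^2\ell_B\preceq-cLI_d$ on this ball, and $\ell_B\le\ell_B(\theta)-cL$ outside it. It follows that $\nabla\ell_B(\hth)=0$ and $|\hth-\theta|\le C\eta$.

Within distance $r$ of $\hth$ the Hessian is $-LI(\hth)+O(Lr)$, so the left side of (\ref{eq:G1}) is $O(Lr^3)=O(L^{-1/5})$. At larger distances the left side of (\ref{eq:G2}) is at least $cLr^2=cL^{1/5}$. Hence $G^c$ has negligible probability under each $\theta\in\Theta$.

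Now cover $\Theta$ by $O(L^{2d})$ balls of radius $L^{-2}$ with centers in $\Theta$, and consider a ball with center $\theta$. If $F\le L$ at every position of the block, the likelihood throughout the ball is at most $e\,p_\theta(B|B')$. Such blocks in $G^c$ therefore contribute a negligible amount. For finite $\cY$ and large $L$ there are no other blocks. For $m=0$, the one-symbol envelope over the ball is at most $\min\{C,\,p_\theta+CL^{-2}F\}$. The other blocks then contribute at most $CL\,\mu(F>L)(1+CL^{-2})^{L-1}$, which is negligible. Summing over the balls completes the proof.
\end{proof}

\begin{lem}\label{lem:upper}
Let $\Theta$ be regular. Fix $n\ge2$, $v>1$, and real $a_0,\dots,a_{n-1}$ with $a_0=1$ and $\sum_ka_k=0$. There are bounded $(n,L)$ block learners $Q$ such that, as $L\to\infty$,
\[
E_P\log\frac{p_\theta(B_n|B_{n-1})}{Q(B_n|B^{n-1})}\le\frac d2\log v+o(1),
\]
uniformly over $\theta\in\Theta$ and over all $P\in\cS$ that satisfy
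\begin{equation}\label{eq:F}
E_P\Big|\sum_{k=0}^{n-1}a_k\zeta(B_{n-k})\Big|^2\le v\,E_P|\zeta(B_n)|^2\quad\text{for all bounded measurable }\zeta:\cY^L\to\RR^d .
\end{equation}
\end{lem}

\begin{proof}
Write $\hth=\hth(B_n)$ and $\tth=-\sum_{k=1}^{n-1}a_k\hth(B_{n-k})$. The second point depends only on the training blocks. With $H=d\log L$ define, for $\theta\in U$,
\[
g_\theta=\min\Big\{\frac L{2v}|\hth-\tth|_\theta^2,\,H\Big\},\qquad
\psi_\theta=\min\Big\{\frac L2|\hth-\theta|_\theta^2,\,nH\Big\}.
\]
Abbreviate $p_\theta=p_\theta(B_n|B_{n-1})$ and set
\[
W=\sup_{\theta\in\Theta}p_\theta\,e^{\psi_\theta-g_\theta},\qquad
Q(B_n|B^{n-1})=\frac{W+L^{-1}}{\int W\,d\mu^L(B_n)+L^{-1}} .
\]
This bounded learner is a weighted normalized maximum likelihood, cf.\ \cite{Grunwald}. Pointwise,
\[
\log\frac{p_\theta}{Q}\le g_\theta-\psi_\theta+\log\Big(\int W\,d\mu^L(B_n)+L^{-1}\Big).
\]
It suffices to show that $E_Pg_\theta\le E_P\psi_\theta$, and that $\int W\le v^{d/2}+o(1)$ uniformly in the training blocks.

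\emph{The expectation.} Put $Z_j=\sqrt{L/2}\,I(\theta)^{1/2}(\hth(B_j)-\theta)$ and $Z'_j=Z_j\mathbf 1\{|Z_j|^2\le nH\}$. Since $\sum_ka_k=0$,
\[
g_\theta=\min\Big\{\frac1v\Big|\sum_ka_kZ_{n-k}\Big|^2,H\Big\}\le\frac1v\Big|\sum_ka_kZ'_{n-k}\Big|^2+H\sum_{j=1}^n\mathbf 1\{|Z_j|^2>nH\}.
\]
By (\ref{eq:F}) and stationarity,
\[
E_Pg_\theta\le E_P|Z'_n|^2+nH\,P(|Z_n|^2>nH)=E_P\psi_\theta .
\]

\emph{The normalizer.} Fix the training blocks. All estimates below are uniform in them. Since $W\le L^{nd}\sup_{\theta\in\Theta}p_\theta$, the integral over $G^c$ is $o(1)$ by Lemma \ref{lem:good}.

Let $B_n\in G$. The difference $\log p_\theta-\ell_{B_n}(\theta)$ is zero if $m=0$, and otherwise it is bounded and Lipschitz in $\theta$. If $|\theta-\hth|\le r$, then $|u|^2_\theta=(1+O(r))|u|_{\hth}^2$. As $Lr^3\to0$ and $rH\to0$, (\ref{eq:G1}) gives $p_\theta e^{\psi_\theta}\le(1+o(1))p_{\hth}$, and also $g_\theta=g_{\hth}+o(1)$. If $|\theta-\hth|>r$, then (\ref{eq:G2}) gives $p_\theta e^{\psi_\theta}\le p_{\hth}e^{-H}$ for large $L$. Therefore
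\begin{equation}\label{eq:WG}
W\le(1+o(1))\,p_{\hth}\,e^{-g_{\hth}}\qquad\text{on }G .
\end{equation}

By (\ref{eq:G1}), $p_{\hth}\le CL^{d/2}\int_Up_\theta\,d\theta$ on $G$, so $\int_Gp_{\hth}=O(L^{d/2})$. The blocks of $G$ with $g_{\hth}=H$ thus contribute $O(L^{-d/2})$ to $\int W$.

Let $G'$ be the rest of $G$. On $G'$ we have $|\hth-\tth|=O(\sqrt{H/L})\le r$. If $G'$ is not empty, it follows that $\tth\in U$, and we may define the prior $\tau=\mathcal N(\tth,(v-1)I(\tth)^{-1}/L)$, which does not depend on $B_n$. Gaussian integration gives, on $G'$,
\[
\int e^{-L|\theta-\hth|_{\tth}^2/2}\,d\tau(\theta)=v^{-d/2}e^{-L|\hth-\tth|_{\tth}^2/(2v)}=(1+o(1))\,v^{-d/2}e^{-g_{\hth}} .
\]
This is at least $cL^{-d}$, while the region $|\theta-\hth|>r$ contributes at most $e^{-cL^{1/5}}$. Using (\ref{eq:G1}) on the remaining region,
\[
\int_Up_\theta\,d\tau(\theta)\ge(1-o(1))\,v^{-d/2}\,p_{\hth}\,e^{-g_{\hth}}\qquad\text{on }G' .
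\]
The left side integrates over $B_n$ to at most one. With (\ref{eq:WG}) this gives $\int_{G'}W\le v^{d/2}+o(1)$.
\end{proof}

\subsubsection{Lower Bound}

For the converse we tilt one hypothesis, on a cycle of $J$ blocks, so that the normalized scores of the blocks imitate the vector of Lemma \ref{lem:least}.

\begin{lem}\label{lem:lower}
For a regular class and every $n\ge2$, $\displaystyle\liminf_{L\to\infty}L\,R^*_{(n-1)L+1}\ge d\gamma_n$.
\end{lem}

\begin{proof}
After an affine change of parameters, $0$ is an interior point of $\Theta$ and $I(0)=I_d$. Let $P_0$ be the stationary process of this hypothesis. Take $J$ and $f$ from Lemma \ref{lem:least}, let $Z\sim f$, and let $f_k$ be the density of $Z^k$. With $\varphi$ denoting the standard normal density in the appropriate dimension, put $w=f/\varphi$ and $w_k=f_k/\varphi$. These functions are Lipschitz and compactly supported.

\emph{The source.} Put $T=JL$ and $s=\lceil L^{1/4}\rceil$. Let $\Pi$ be the law on $\cY^T$ with density proportional to $\prod_{j=1}^Jp_0(B_j|B_{j-1})$, with indices modulo $J$. It is cyclically invariant. If $m=0$, it is the law of $Y^T$ under $P_0$. If $m\ge1$, let $M$ be the transition matrix of $P_0$ on words of length $m$, and $\kappa$ its stationary distribution. On the first $T-s$ symbols, the density of $\Pi$ with respect to $P_0$ is
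\[
\frac{M^{s+m}(x',x)}{\kappa(x)\operatorname{tr}M^T},
\]
where $x$ and $x'$ are the first and last $m$ of these symbols. Since $M$ is primitive, this is $1+o(1)$ uniformly.

Let $S_j$ be $L^{-1/2}$ times the sum of the scores $\nabla\ell_0$ at positions $m+1,\dots,L-s$ of $B_j$. It is a function of $B_j$, and $S=(S_1,\dots,S_J)$ depends only on the first $T-s$ symbols. Under $P_0$, the martingale central limit theorem shows that $S$ converges in law to a standard normal vector. The same holds for $(S_{k+1},\dots,S_J)$ conditionally on $B^k$. This convergence is uniform in $B^k$, because there are only finitely many conditional laws. In particular $E_\Pi w(S)\to1$. Define
\[
dP=\frac{w(S)}{E_\Pi w(S)}\,d\Pi .
\]
The law $P$ is invariant under cyclic shifts of the blocks. Its density with respect to $\Pi$ is bounded uniformly in large $L$, and so is $S$ on its support.

Let $Q$ satisfy (\ref{eq:cycle}) with $R=R^*_{(n-1)L+1}+L^{-2}$. For each realization choose $\theta=\bar S/\sqrt L$, where $\bar S=J^{-1}\sum_jS_j$. This point lies in $\Theta$ for large $L$. Taking logarithms and expectations in (\ref{eq:cycle}) gives
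\begin{equation}\label{eq:twoterms}
LR\ge E_P\Big[\frac1J\sum_{j=1}^J\log\frac{p_\theta(B_j|B_{j-1})}{p_0(B_j|B_{j-1})}\Big]+E_P\log\frac{p_0(B_n|B_{n-1})}{Q(B_n|B^{n-1})}.
\end{equation}

\emph{The first term.} By Taylor's theorem, the expression in brackets equals
\[
\bar S^{\top}\Big(\frac1{J\sqrt L}\sum_t\nabla\ell_0\Big)+\frac12\bar S^{\top}\Big(\frac1T\sum_t\nabla^2\ell_0\Big)\bar S+O\Big(\frac{1}{T\sqrt L}\sum_tF\Big),
\]
where the sums run over the $T$ positions of the cycle. The first normalized sum differs from $\bar S$ by $O((m+s)/\sqrt L)$ in $L^1(\Pi)$. The second tends to $-I_d$ in $L^1(\Pi)$ by the law of large numbers, and the remainder tends to zero in $L^1(\Pi)$. These statements also hold under $P$, whose density is bounded. Since $E_P|\bar S|^2\to E|\bar Z|^2$, the first term of (\ref{eq:twoterms}) tends to $\frac12E|\bar Z|^2$.

\emph{The second term.} Let $D_k$ be the KL divergence between the laws of $B^k$ under $P$ and under $P_0$. The second term is smallest when $Q$ is the conditional density under $P$, so it is at least $D_{n-1}-D_n$. For $k\le n$, the likelihood ratio of $B^k$ is
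\[
(1+o(1))\,E_{P_0}[w(S)\,|\,B^k]=w_k(S^k)+o(1)
\]
uniformly, by the conditional central limit theorem and because $w$ is bounded and Lipschitz. Hence $D_k\to\int\varphi\,w_k\log w_k=D(f_k\|\varphi)$, and
\[
D_{n-1}-D_n\to h(Z_n|Z^{n-1})-\frac d2\log2\pi-\frac12E|Z_n|^2 .
\]
Adding the two limits gives $\liminf LR\ge V(f)\ge d\gamma_n-\epsilon$, and $\epsilon$ is arbitrary.
\end{proof}

\subsubsection{The Min-Max Regret}

The two bounds combine to give our second main result.

\begin{thm}\label{thm:main}
For every regular class of dimension $d$,
\begin{equation}
R_N^*(\Theta,\cS)=\frac{\pi^2d}{8N}+o\Big(\frac1N\Big).
\end{equation}
\end{thm}

\begin{proof}
Fix $n\ge2$. Apply Lemma \ref{lem:upper} with the extremal coefficients of Lemma \ref{lem:poly} and $v=e^{2\gamma_n}$. By (\ref{eq:filter}), condition (\ref{eq:F}) holds for every stationary source. Lemma \ref{lem:block}(a) with $L=\lfloor N/n\rfloor$ gives $R^*_N\le R^*_{nL}\le(d\gamma_n+o(1))/L$. Lemma \ref{lem:lower} with $L=\lceil N/(n-1)\rceil$ gives $R_N^*\ge R^*_{(n-1)L+1}\ge(d\gamma_n-o(1))/L$. Thus
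\[
d(n-1)\gamma_n\le\liminf_{N\to\infty}NR_N^*\le\limsup_{N\to\infty}NR_N^*\le dn\gamma_n .
\]
By (\ref{eq:gamma}), both ends tend to $\pi^2d/8$ as $n\to\infty$.
\end{proof}

For example, the Bernoulli class $\Theta=[\frac14,\frac34]$ has regret asymptotic to $(\pi^2/4)/(2N)\approx2.467/(2N)$ over all stationary binary sources. Over i.i.d.\ sources, the value computed in \cite{VF24} at $N=10^3$ is $0.9816/(2N)$.

The lower bound uses periodic sources, but the effect does not depend on periodicity. On a finite alphabet the regret is an affine function of the law of $Y^N$. Mixing this law with a small multiple of the uniform law makes it the marginal of a stationary Markov chain of order $N-1$ with positive transition probabilities. Theorem \ref{thm:main} therefore remains true on finite alphabets when $\cS$ is replaced by the set of these chains.

\section{Stationary Batch Learning Extensions}\label{sec:ext}

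\subsection{Mixing Sources}

The factor $\pi^2/4$ is caused by dependence at lags comparable to $N$. Let $\rho_P(k)$ be the largest correlation between a square-integrable function of $(Y_t)_{t\le0}$ and one of $(Y_t)_{t\ge k}$.

\begin{thm}\label{thm:mixing}
Let $\Theta$ be regular of dimension $d$. Suppose that the sets $\Phi_N\subseteq\cS$ satisfy $\sup_{P\in\Phi_N}\rho_P(\lceil\epsilon N\rceil)\to0$ for every $\epsilon>0$. Then
\begin{equation}
\limsup_{N\to\infty}N\,R_N^*(\Theta,\Phi_N)\le\frac d2 .
\end{equation}
\end{thm}

\begin{proof}
Fix $n\ge2$, put $L=\lfloor N/n\rfloor$, and take $a_0=1$ and $a_1=\dots=a_{n-1}=-1/(n-1)$. Then
\[
\sum_ka_k^2=1+\frac1{n-1},\qquad\sum_ka_ka_{k+j}=-\frac j{(n-1)^2}\quad(1\le j<n).
\]
To verify (\ref{eq:F}) we may center $\zeta$, since $\sum_ka_k=0$. Correlations between blocks are at most $1$ in absolute value at lag one, and at most $\rho_P(L)$ at larger lags. Hence, for large $N$, (\ref{eq:F}) holds throughout $\Phi_N$ with $v=1+\frac1{n-1}+\frac3{(n-1)^2}$. By Lemmas \ref{lem:upper} and \ref{lem:block}(a), the limit superior is at most $\frac{dn}2\log v$. Let $n\to\infty$.
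\end{proof}

Thus the well-specified value $d/(2N)$ remains attainable whenever the mixing time is $o(N)$, however far the source is from $\Theta$ and without any condition on $C_{c,N}(\Phi_N)$.

\subsection{Individual Sequences}

A batch learner can also be run along a deterministic sequence, seeing only the last $N-1$ symbols at each step. This is the stationary bounded-recall model of \cite{SV}, here with log-loss. It differs from the finite-state model of \cite{MF}, which limits the number of states rather than the age of the data. The worst-case redundancy per symbol of $Q$ is
\begin{equation}\label{eq:ind}
R^{\rm ind}_N(Q)=\sup_{y^\infty}\,\limsup_{T\to\infty}\,\sup_{\theta\in\Theta}\frac1T\sum_{t=N}^T\log\frac{p_\theta(y_t|y_{t-m}^{t-1})}{Q(y_t|y_{t-N+1}^{t-1})}.
\end{equation}

\begin{thm}\label{thm:ind}
Let $\cY$ be finite, and suppose that either $m=0$ or the hypotheses are uniformly bounded away from zero. Then $\inf_QR_N^{\rm ind}(Q)=R_N^*$, where the infimum is over positive learners.
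\end{thm}

\begin{proof}
Mixing a learner with the uniform distribution costs arbitrarily little, so positive learners also suffice in the definition of $R_N^*$. Fix such a $Q$ and let $R$ be its worst-case regret over $\cS$.

Repeat $y_N^T$ periodically and shift it at random. The total regret over one period is at most $(T-N+1)R$. It differs from the sum in (\ref{eq:ind}) in at most $N-1$ terms, each by an amount bounded uniformly in $\theta$ and $T$. Hence $R_N^{\rm ind}(Q)\le R$.

Conversely, under a stationary $P$ each summand in (\ref{eq:ind}) has mean $R_N(P,P_\theta,Q)$, and the summands are bounded above. The reverse Fatou lemma gives $R_N(P,P_\theta,Q)\le R_N^{\rm ind}(Q)$.
\end{proof}

For a regular class on a finite alphabet, a context window of length $N$ therefore costs $(\pi^2/8+o(1))\,d/N$ nats per symbol on the worst individual sequence.

\subsection{Supervised Batch Learning}

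When the hypotheses depend on features that form an arbitrary stationary process, the logarithm can return. We show this with a version of the ``lazy state'' construction of \cite{HJW23,HJW24}. Take a memoryless class on a finite alphabet and add a feature $x\in\{0,1\}$. Hypothesis $\theta$ assigns to the label the density $p_\theta$ if $x=1$, and the uniform distribution if $x=0$. Let $R_N^{\rm sup}$ be the min-max regret of learners $Q(y_N|x^N,y^{N-1})$ over all stationary processes of pairs.

\begin{thm}\label{thm:sup}
For every $M\ge1$, $R_N^{\rm sup}\ge\Gamma_M/(N+M)$.
\end{thm}

\begin{proof}
Form a cycle of $N$ pairs with $x=0$ and independent uniform labels, followed by $M$ pairs with $x=1$. Draw the vector of the last $M$ labels, independently of the others, from the density $e^{-\Gamma_M}\sup_\theta p_\theta(y^M)$. Each realization, repeated periodically and shifted at random, is a stationary source. So $N+M$ times the worst-case regret of $Q$ is at least the expected total regret over one period, against the best $\theta$ for that period.

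A label with $x=0$ is independent of all the labels in its window, so its expected regret is non-negative. The windows of the labels with $x=1$ do not reach the previous copy of these labels. Given the uniform labels, the product of the $M$ predictions is therefore a density on $\cY^M$. Its expected regret is $\Gamma_M$ plus a KL divergence.
\end{proof}

For the Bernoulli class $\Gamma_M\sim\frac12\log M$. Taking $M=\lfloor N/\log N\rfloor$ gives $R_N^{\rm sup}\ge(1-o(1))\frac{\log N}{2N}$. A supervised form of Theorem \ref{thm:main} must therefore restrict the feature process or exclude uninformative features.

\section{Conclusions and Future Research Directions}\label{sec:concl}

We analyzed batch learning with log-loss under the sole assumption of stationarity. For memoryless classes the min-max regret is determined, up to a factor of two in the sample size, by the norm of a kernel whose trace gives the online regret. For regular parametric classes it is asymptotic to $\pi^2d/(8N)$. The hypothesis class sets the order of the regret, while the memory of the source affects the constant. The value $d/(2N)$ is attainable when that memory is $o(N)$, and it grows by the factor $\pi^2/4$ when the memory is unrestricted.

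Several questions remain. Theorem \ref{thm:main} excludes the boundary of the probability simplex. For the full multinomial class, Corollary \ref{cor:simplex} gives the order $1/N$, and Theorem \ref{thm:main} applied to a subclass gives $\pi^2d/8$ as a lower bound on the constant. We do not know whether the boundary increases it. It would also be useful to extend Theorem \ref{thm:spectral} to classes with memory, and Theorem \ref{thm:main} to supervised learning with i.i.d.\ features. Finally, outside the Gaussian case our asymptotically optimal learner is defined through a normalization over blocks, and a simple sequential rule with the same regret remains to be found.

\begin{thebibliography}{99}

\bibitem{FF18}
Y.~Fogel and M.~Feder, ``Universal batch learning with log-loss,'' \emph{IEEE International Symposium on Information Theory (ISIT)}, 2018.

\bibitem{Hartigan}
J.~A.~Hartigan, ``The maximum likelihood prior,'' \emph{Annals of Statistics}, vol.~26, pp.~2083--2103, 1998.

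\bibitem{BS}
D.~Braess and T.~Sauer, ``Bernstein polynomials and learning theory,'' \emph{Journal of Approximation Theory}, vol.~128, pp.~187--206, 2004.

\bibitem{TB}
J.~Takeuchi and A.~R.~Barron, ``Robustly minimax codes for universal data compression,'' \emph{Symposium on Information Theory and Its Applications}, 1998.

\bibitem{PF}
A.~Painsky and M.~Feder, ``Robust universal inference,'' \emph{Entropy}, vol.~23, no.~6, 773, 2021.

\bibitem{FP}
M.~Feder and Y.~Polyanskiy, ``Sequential prediction under log-loss and misspecification,'' \emph{Conference on Learning Theory}, 2021.

\bibitem{VF24}
S.~Vituri and M.~Feder, ``Universal batch learning under the misspecification setting,'' arXiv:2405.07252, 2024.

\bibitem{VF26}
S.~Vituri and M.~Feder, ``Misspecified universal learning,'' arXiv:2605.10282, 2026.

\bibitem{Shtarkov}
Y.~M.~Shtarkov, ``Universal sequential coding of single messages,'' \emph{Problems of Information Transmission}, vol.~23, no.~3, pp.~175--186, 1987.

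\bibitem{Rissanen}
J.~Rissanen, ``Fisher information and stochastic complexity,'' \emph{IEEE Transactions on Information Theory}, vol.~42, no.~1, pp.~40--47, 1996.

\bibitem{YB}
Y.~Yang and A.~R.~Barron, ``Information-theoretic determination of minimax rates of convergence,'' \emph{Annals of Statistics}, vol.~27, pp.~1564--1599, 1999.

\bibitem{HJW23}
Y.~Han, S.~Jana and Y.~Wu, ``Optimal prediction of Markov chains with and without spectral gap,'' \emph{IEEE Transactions on Information Theory}, vol.~69, no.~6, 2023.

\bibitem{HJW24}
Y.~Han, T.~Jiang and Y.~Wu, ``Prediction from compression for models with infinite memory, with applications to hidden Markov and renewal processes,'' arXiv:2404.15454, 2024.

\bibitem{SV}
J.~Schneider and K.~Vodrahalli, ``Online learning with bounded recall,'' \emph{International Conference on Machine Learning}, 2024.

\bibitem{MG}
J.~Mourtada and S.~Ga\"iffas, ``An improper estimator with optimal excess risk in misspecified density estimation and logistic regression,'' \emph{Journal of Machine Learning Research}, vol.~23, 2022.

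\bibitem{FF25}
Y.~Fogel and M.~Feder, ``Leave-one-out learning with log-loss,'' arXiv:2511.12718, 2025.

\bibitem{LSV}
M.~Lachance, E.~B.~Saff and R.~S.~Varga, ``Inequalities for polynomials with a prescribed zero,'' \emph{Mathematische Zeitschrift}, vol.~168, pp.~105--116, 1979.

\bibitem{Totik}
V.~Totik, ``The tale of a formula,'' notes of a plenary lecture at \emph{Constructive Functions 2014}, Nashville.

\bibitem{Parry}
W.~Parry, ``Intrinsic Markov chains,'' \emph{Transactions of the American Mathematical Society}, vol.~112, pp.~55--66, 1964.

\bibitem{VH}
P.~P.~Vaidyanathan and P.-Q.~Hoang, ``Lattice structures for optimal design and robust implementation of two-channel perfect-reconstruction QMF banks,'' \emph{IEEE Transactions on Acoustics, Speech, and Signal Processing}, vol.~36, no.~1, pp.~81--94, 1988.

\bibitem{Sion}
M.~Sion, ``On general minimax theorems,'' \emph{Pacific Journal of Mathematics}, vol.~8, pp.~171--176, 1958.

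\bibitem{Grunwald}
P.~D.~Gr\"unwald, \emph{The Minimum Description Length Principle}, MIT Press, 2007.

\bibitem{MF}
E.~Meron and M.~Feder, ``Optimal finite state universal coding of individual sequences,'' \emph{Data Compression Conference}, 2004.

\end{thebibliography}
\end{document}
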